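# Squaring the Recoverable Sparsity of Every Restricted Isometry Using Correlation Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pal and Vaidyanathan showed that, for uncorrelated sources and a suitably designed measurement matrix, the covariance of the data raises the recoverable support size from $s$ to order $s^2$. This paper asks whether the matrix needs to be designed at all. For every matrix with $N$ unit-norm columns and the restricted isometry property (RIP) of order $s$, we prove that their linear program recovers all but a fraction $2e^{-cs}$ of the supports of size at most $\min(N/2,\,cs^2\log N)$, for arbitrary source powers, provided that $\log N\le s^{1/12}$. A matching converse for $N\ge s^3$ shows that Gaussian matrices are, up to constants, the worst RIP matrices for this task. Under the weaker assumption that some decoder recovers $s$-sparse vectors stably, most supports of size $cs^2$ remain recoverable, with a constant independent of the dimensions. A finite-sample guarantee for the covariance-based LASSO follows.**

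***Index Terms*—Correlation, Khatri-Rao product, LASSO, restricted isometry, robust Kruskal rank, support recovery.**

## I. Introduction

Consider the underdetermined model $\mathbf y=\mathbf A\mathbf u$, where $\mathbf A\in\mathbb C^{M\times N}$ and $\mathbf u$ is a zero-mean random vector with a fixed sparse support. If the entries of $\mathbf u$ are uncorrelated, the covariance of $\mathbf y$ depends linearly on their powers, through the Khatri-Rao product $\mathbf A_{KR}=\mathbf A^*\odot\mathbf A$. Pal and Vaidyanathan [1] used this to turn a sparsity guarantee of size $s$ into one of order $s^2$. They established the gain for generic matrices, for nested and coprime arrays, and for guarantees based on coherence.

Their principle can also be read as a statement about a single, given matrix. Suppose all we know about $\mathbf A$ is that it is a good compressed sensing matrix at sparsity $s$. *Does the same matrix recover supports of size $s^2$ from the covariance?*

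Two examples suggest otherwise. A uniform linear array has Kruskal rank $M$, while its Khatri-Rao product has rank only $2M-1$. A union of two orthonormal bases can have RIP of order proportional to $M$, although the two bases produce the same covariance. However, the first example is badly conditioned on a fine grid, and the second involves special supports. We show that the answer is affirmative once these two effects are excluded. For RIP matrices, the exact order is even slightly larger than a square: it is $s^2\log N$.

### A. Paper Outline

Section II formulates the problem and discusses earlier work. Section III gives the main guarantee, and Section IV shows that it is tight. Section V replaces RIP by a robust Kruskal rank condition. Section VI treats estimated covariances. The longer proofs are in the Appendix.

### Notation

The columns $\mathbf a_j$ of $\mathbf A$ always have unit norm. A subscript $S$ restricts to the indices in $S$, and $\mathbf x^-=\max(-\mathbf x,\mathbf 0)$ entrywise. For matrices, $\|\cdot\|$ is the spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line. A *$\rho$-random subset* of $U$ contains each element independently with probability $\rho$. The Gaussian width of a bounded set $\mathcal Y\subset\mathbb R^n$ is $w(\mathcal Y)=\mathrm E\sup_{\mathbf y\in\mathcal Y}\langle\mathbf g,\mathbf y\rangle$, where $\mathbf g$ is standard Gaussian.

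## II. Background and Problem Formulation

### A. Review of Recovery Conditions

For real $\mathbf x$, put $\mathcal A(\mathbf x)=\sum_jx_j\mathbf a_j\mathbf a_j^H$, so that $\mathrm{vec}\,\mathcal A(\mathbf x)=\mathbf A_{KR}\mathbf x$. Sources with powers $\mathbf p\succeq\mathbf 0$ produce the covariance $\mathbf R=\mathcal A(\mathbf p)$. The program proposed in [1] is

$$\min_{\mathbf q\succeq\mathbf 0}\|\mathbf q\|_1\quad\text{subject to}\quad\mathcal A(\mathbf q)=\mathbf R.\tag{1}$$

*Definition 1:* A support $S$ is *recoverable* if every $\mathbf p\succeq\mathbf 0$ supported in $S$ is the unique solution of (1). ♦

All feasible points have $\ell_1$ norm $\mathrm{tr}\,\mathbf R$. Hence $S$ is unrecoverable exactly when some real $\mathbf x$ satisfies

$$\mathbf x\ne\mathbf 0,\qquad\mathcal A(\mathbf x)=\mathbf 0,\qquad\mathbf x_{S^c}\succeq\mathbf 0.\tag{2}$$

We use the two halves of RIP separately. For all $s$-sparse $\mathbf u\in\mathbb C^N$, they require:

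1. (R+): $\|\mathbf A\mathbf u\|_2^2\le(1+\delta)\|\mathbf u\|_2^2$, where $0<\delta<1$.
2. (R−): $\|\mathbf A\mathbf u\|_2\ge\tau\|\mathbf u\|_2$, where $0<\tau\le1$.

RIP of order $s$ with constant $\delta$ means that both hold, with $\tau^2=1-\delta$. Condition (R−) says that the robust Kruskal rank [3] is at least $s$.

### B. Relation to Past Work

For a general matrix, the known bounds in terms of Kruskal rank or RIP are linear in $s$. Kruskal ranks add under the Khatri-Rao product [2], as do their robust versions [3]. The latter are known to multiply after the columns are randomly perturbed [4]. The closest result to ours is due to Khanna and Murthy [5]. They proved that the Khatri-Rao product squares the RIP *constant* of a real matrix, at the same *order* $s$.

Quadratic guarantees are available for particular designs. Matrices with independent spherical or sub-Gaussian columns recover all supports of size $cM^2/\log^2(eN/M^2)$ [6]–[8], and phase transitions for random ensembles are studied in [9]. Special deterministic constructions appear in [1] and [10], and coherence-based designs in [11].

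Random supports in a fixed dictionary $\boldsymbol\Phi$ are studied in [12] and [13], under conditions on coherence and spectral norm. Those results require a support size $O(N/\|\boldsymbol\Phi\|^2)$. Since $\|\mathbf A_{KR}\|^2\ge N/M$, applying them directly gives nothing beyond $O(M)$.

### C. Comments on the Contributions

1) *An exact order for arbitrary RIP matrices:* Theorems 1 and 2 identify the order $s^2\log N$. The guarantee holds for a fixed matrix and all powers. Unlike those of [5]–[8], it excludes a few supports, and Proposition 1 shows that this is unavoidable.

2) *A law independent of the decoder:* Theorem 3 gives order $s^2$ under (R−), which is necessary for stable recovery by any method.

3) *Sources of the techniques:* Lemma 1 is a symmetrization and contraction argument [14], of the kind used for dictionary learning in [15]. Lemma 2 adapts the double counting of Kővári, Sós and Turán [16]. Appendix C begins with Maurey's sampling argument, as used in [17]. The main new ingredients are bounds on the number of columns that can interact strongly with a given support.

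## III. Support Recovery From the Exact Covariance Matrix

### A. A Criterion for Random Supports

We use the following standard facts.

- (F1) Gaussian width is subadditive under sums of sets, and does not increase under 1-Lipschitz maps (Sudakov-Fernique) [18, Ch. 7].
- (F2) If $S$ is a $\rho$-random subset of $U$, then $\mathrm E\sup_{\mathbf y\in\mathcal Y}\sum_{i\in U}(1_S(i)-\rho)y_i\le\sqrt{2\pi}\,\mathrm E\,w(\mathcal Y_S)$ (symmetrization) [14].
- (F3) A convex $r$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2r^2)}$ [19, Thm. 6.10].
- (F4) Centered Gaussian variables $W_k$ with variances $\sigma_k^2$ satisfy $\mathrm E\max_k|W_k|\le C\max_k\sigma_k\sqrt{\log(k+1)}$ [18, Sec. 2.5].
- (F5) Hermitian $d\times d$ matrices satisfy $\mathrm E\|\sum g_i\mathbf B_i\|\le(2\|\sum\mathbf B_i^2\|\log 2d)^{1/2}$ [20, Thm. 4.1.1].
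- (F6) A set containing $k$ points at mutual distance at least $t$ has width at least $ct\sqrt{\log k}$ (Sudakov) [18, Ch. 7].

*Lemma 1:* Let $S$ be a $\rho$-random subset of $U$, with $\rho<1$. Let $\mathcal Y\subset\mathbb R^N$ satisfy $\sup_{\mathcal Y}\|\mathbf y_U\|_2\le r$ and $\mathrm E\,w(\mathcal Y_S)\le(1-\rho)/50$. With probability at least $1-\exp(-(1-\rho)^2/(512r^2))$, every $\mathbf y\in\mathcal Y$ with $\mathbf y_{S^c}\succeq\mathbf 0$ has $\|\mathbf y^-\|_1\le1/8$. ♦

*Proof:* Let $\Phi=\sup_{\mathcal Y}\sum_{i\in U}(1_S(i)-\rho)y_i^-$. By (F2) and (F1), $\mathrm E\Phi\le(1-\rho)/16$. By (F3), $\Phi\le(1-\rho)/8$ with the stated probability. If $\mathbf y_{S^c}\succeq\mathbf 0$, the sum in the definition of $\Phi$ equals $(1-\rho)\|\mathbf y^-\|_1$. ■

### B. Properties of the Khatri-Rao Product Under (R+)

The Gram matrix of $\mathbf A_{KR}$ has entries $|\mathbf a_i^H\mathbf a_j|^2$. We split them at the level $1/s$ by setting

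$$\xi_{ij}=\min(1,\,s|\mathbf a_i^H\mathbf a_j|^2),\qquad D_{ij}=1_{i\ne j}\,(|\mathbf a_i^H\mathbf a_j|^2-1/s)_+.$$

The next lemma shows that $\xi_{ij}$ is usually much smaller than 1, which is the source of the logarithmic gain. Define

$$J(I,T,m)=\Big\{j:\sum_{i\in I}\xi_{ij}^2\ge T/m^2\Big\}.$$

*Lemma 2:* There is an absolute constant $C_1\ge1$ such that (R+) implies the following.

(a) If $1\le m\le s/36$ and $T\ge\max(|I|,C_1m^{2.1})$, then $|J(I,T,m)|\le se^{C_1m}$.

(b) If $1\le m\le s/72$ and $|I|>2m^2se^{2C_1m}$, then $|J(I,|I|,m)|<C_1(2m)^{2.1}$. ♦

*Proof:* (a) For an integer $k\ge0$, put $b_k=T/(4^k(k+1)^2)$. Say that $j$ has *type* $k$ if $\xi_{ij}\ge2^k/(4m)$ for at least $b_k$ indices $i\in I$. This forces $2^k\le4m$. An index with no type satisfies

$$\sum_{i\in I}\xi_{ij}^2\le\frac{T}{16m^2}+\sum_{k\ge0}\frac{4^k}{4m^2}\,b_k<\frac T{m^2}.$$

It therefore suffices to count the indices of each type.

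Fix $k$ and let $t=\lfloor32m2^{-k}\rfloor+1$. Then $t\le36m2^{-k}\le s$. For $C_1$ large enough, we also have $b_k/t\ge T/(144m^2\log_2^2(8m))\ge1$.

A *test* consists of a $t$-subset $B\subset I$ and fourth roots of unity $(\zeta_i)_{i\in B}$. There are at most $(4eT/t)^t$ tests. By (R+), the vector $\mathbf v=\sum_{i\in B}\zeta_i\mathbf a_i$ has $\|\mathbf v\|_2^2\le2t$. Say that the test *hits* $j$ if $|\mathbf a_j^H\mathbf v|^2>4t/s$. By (R+) again, each test hits fewer than $s$ indices.

Let $j$ have type $k$, and let $B$ be any $t$ of the indices that witness this. Choose the phases so that $\mathrm{Re}(\zeta_i\mathbf a_j^H\mathbf a_i)\ge|\mathbf a_j^H\mathbf a_i|/\sqrt2$. Then

$$|\mathbf a_j^H\mathbf v|^2\ge t^22^k/(8ms)>4t/s.$$

Thus at least $(b_k/t)^t$ tests hit $j$. The number of indices of type $k$ is consequently at most

$$s(4eT/b_k)^t\le se^{4(k+1)t}\le se^{144m}.$$

There are at most $\log_2(8m)$ types, which proves (a).

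(b) Write $J'=J(I,|I|,m)$ and suppose that $|J'|\ge C_1(2m)^{2.1}$. By (a), the set $I'=I\cap J(J',|J'|,2m)$ has at most $se^{2C_1m}$ elements. Since $\xi_{ij}=\xi_{ji}\le1$,

$$\frac{|I||J'|}{m^2}\le\sum_{i\in I,\,j\in J'}\xi_{ij}^2\le|I'||J'|+\frac{|I||J'|}{4m^2}.$$

Hence $|I|\le\frac43m^2se^{2C_1m}$, a contradiction. ■

*Lemma 3:* Assume (R+) and $s\ge2/(1-\delta)$. The row and column sums of $\mathbf D$ are at most $\delta$, and every real $\mathbf x$ satisfies

$$\mathbf a_i^H\mathcal A(\mathbf x)\mathbf a_i=\Big(1-\frac1s\Big)x_i+(\mathbf D\mathbf x)_i+\frac1s\sum_j\xi_{ij}x_j,\tag{3}$$

$$\|\mathbf x\|_\infty\le\frac{2}{(1-\delta)s}\big(\|\mathbf x\|_1+s\|\mathcal A(\mathbf x)\|_F\big).\tag{4}$$

♦

*Proof:* If $i\notin B$ and $|B|\le s-1$, then

$$1+\sum_{j\in B}|\mathbf a_i^H\mathbf a_j|^2=\|\mathbf A_{B\cup\{i\}}^H\mathbf a_i\|_2^2\le1+\delta.$$

So a row of the symmetric matrix $\mathbf D$ has fewer than $s-1$ nonzero entries, and their sum is at most $\delta$. Identity (3) follows from the definitions. It gives $(1-1/s-\delta)\|\mathbf x\|_\infty\le\|\mathcal A(\mathbf x)\|_F+\|\mathbf x\|_1/s$, which implies (4). ■

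### C. The Main Guarantee

We allow the support to be drawn from an arbitrary pool $U$ of candidate sources. The decoder does not know $U$.

*Theorem 1:* There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\delta,\epsilon\in(0,1)$ and $s\ge s_0(\delta,\epsilon)$, and let $\mathbf A$ satisfy (R+). Let $U$ be any set of $n\le\exp(s^{1/12})$ indices, and put $\Lambda=\log\max(n,s^2)$. Let $S$ be a $\rho$-random subset of $U$, where

$$\rho\le1-\epsilon,\qquad\rho n\le c_0\epsilon^2(1-\delta)^2s^2\Lambda.$$

Then, with probability at least $1-\exp(-\epsilon^2(1-\delta)s/1024)$, every real $\mathbf x$ with $\mathbf x_{S^c}\succeq\mathbf 0$ satisfies

$$\|\mathbf x^-\|_1\le\tfrac18\big(\|\mathbf x\|_1+s\sqrt\Lambda\,\|\mathcal A(\mathbf x)\|_F\big).\tag{5}$$

In particular, $S$ is recoverable. ♦

*Proof:* Inequality (5) is proved in Appendix A. A solution of (2) has $\sum_jx_j=\mathrm{tr}\,\mathcal A(\mathbf x)=0$. It therefore has $\|\mathbf x^-\|_1=\|\mathbf x\|_1/2$, contrary to (5). ■

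*Corollary 1:* In the setting of Theorem 1 with $\epsilon=1/2$, let $K$ be an integer with

$$K\le\min\big(n/2,\ c_0(1-\delta)^2s^2\Lambda/4\big).$$

All but a fraction $2\exp(-(1-\delta)s/4096)$ of the $K$-subsets of $U$ have property (5) and are recoverable. ♦

*Proof:* Take $\rho=K/n$. An integer mean of a binomial variable is also its median, so $|S|\ge K$ with probability at least $1/2$. On this event, a uniform $K$-subset of $S$ is a uniform $K$-subset of $U$. Property (5) passes to subsets. ■

Three consequences are worth noting, each for $K\le N/2$ and $\log N\le s^{1/12}$.

1) *Optimal RIP matrices:* Take $U=\{1,\dots,N\}$. Every matrix with RIP of order $s\asymp M/\log N$, however it was constructed, recovers almost all supports of size $K\asymp M^2/\log N$.

2) *Structured matrices:* Any RIP theorem now gives a covariance theorem. For example, the bound of [22] for randomly sampled rows of the DFT matrix yields $K\asymp M^2/(\log^4M\,\log N)$.

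3) *Adversarial supports:* Take any set of at most $c_0\epsilon^2(1-\delta)^2s^2\log s$ sources and switch each one off independently with probability $\epsilon$. The remaining set is recoverable with overwhelming probability.

## IV. Tightness of the Guarantee

*Theorem 2:* Fix $\delta\in(0,1)$, let $s\to\infty$, and let $s^3\le N\le\exp(s^{1/12})$. There is a real matrix with $N$ unit-norm columns and RIP of order $s$ with constant $\delta$, for which only a fraction $o(1)$ of the supports of size $\lceil C_\delta s^2\log N\rceil$ are recoverable. Here $C_\delta$ depends only on $\delta$. ♦

*Proof:* See Appendix B, where the matrix is Gaussian with normalized columns. ■

In this range of $N$, the largest size at which every RIP matrix recovers most supports is therefore $\Theta(s^2\log N)$. The failure probability in Theorem 1 also has the correct order in the exponent.

*Proposition 1:* For every $s$ and $\delta$, some matrix with RIP of order $s$ and constant $\delta$ has an unrecoverable support $U$ of size at most $C_\delta s$. A $\rho$-random subset of $U$ is thus unrecoverable with probability at least $\rho^{C_\delta s}$. ♦

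*Proof:* Let $\mathbf A=[\mathbf I\ \ \mathbf V]$, where $\mathbf V$ is a uniformly random $M\times M$ orthogonal matrix. For fixed real unit vectors, $\mathcal P(|\mathbf u^T\mathbf V\mathbf v|>\delta/2)\le2e^{-cM\delta^2}$. Take a union bound over the at most $(9eM/s)^{2s}$ pairs from $1/4$-nets of the $s$-sparse coordinate spheres. When $M/s$ is a large constant depending on $\delta$, all $s\times s$ submatrices of $\mathbf V$ have norm at most $\delta$ with positive probability. This gives RIP. With unit powers, both bases produce the covariance $\mathbf I$. ■

## V. Recovery Under a Robust Kruskal Rank Condition

Suppose that some decoder recovers every $\lceil s/2\rceil$-sparse $\mathbf u$ from $\mathbf A\mathbf u+\mathbf e$ with error at most $\|\mathbf e\|_2/\tau$. Reading $\mathbf A\mathbf u_1$ as a noisy observation of $\mathbf u_2$ shows that (R−) holds. The next theorem therefore applies whenever stable recovery is possible by any algorithm.

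*Theorem 3:* Let $\mathbf A$ satisfy (R−), with $M$ and $N$ arbitrary, and let $K$ be an integer with

$$s\le K\le c\,\tau^4s^2/\log(e/\tau).$$

For every set $U$ of at least $2K$ indices, all but a fraction $2\exp(-c\tau^4s^2/K)$ of the $K$-subsets of $U$ are recoverable. ♦

*Proof:* See Appendix C. ■

For fixed $\tau<1$, Theorem 2 with $N=s^3$ shows that this support size is optimal up to a factor of order $\log s$.

## VI. Performance of LASSO With an Estimated Covariance Matrix

Let $\hat{\mathbf R}$ be the sample covariance of $L$ independent snapshots. The LASSO of [1] is

$$\hat{\mathbf p}\in\arg\min_{\mathbf q\succeq\mathbf 0}\ \tfrac12\|\mathcal A(\mathbf q)-\hat{\mathbf R}\|_F^2+h\|\mathbf q\|_1.\tag{6}$$

Its analysis in [1] reaches supports of size $O(M)$, and RIP is suggested there as a route to larger ones. With a final thresholding step, RIP of $\mathbf A$ itself is enough.

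*Theorem 4:* In the setting of Theorem 1, let $S$ be any support with $|S|\le s^2\Lambda$ that has property (5). Let the sources be independent centered Gaussians with powers in $[p_{\min},p_{\max}]$, and set $h=(1-\delta)p_{\min}/(5s\Lambda)$. If

$$L\ge\frac{C}{(1-\delta)^2}\Big(\frac{p_{\max}}{p_{\min}}\Big)^2(s\Lambda)^4\log\frac{2N}\eta,$$

then $S=\{j:\hat p_j>p_{\min}/2\}$ with probability at least $1-\eta$. ♦

*Proof:* Splitting $S$ into groups of size at most $s$ gives $\mathbf a_j^H\mathbf R\mathbf a_j\le4p_{\max}s\Lambda$. By Bernstein's inequality and a union bound, $\max_j|\mathbf a_j^H(\hat{\mathbf R}-\mathbf R)\mathbf a_j|\le h/2$ with probability at least $1-\eta$.

Put $\mathbf x=\hat{\mathbf p}-\mathbf p$ and $\beta=s\sqrt\Lambda$. Comparing the objective of (6) at $\hat{\mathbf p}$ and $\mathbf p$, and then using (5), gives

$$\tfrac12\|\mathcal A(\mathbf x)\|_F^2\le\tfrac h2\|\mathbf x\|_1-h\sum_jx_j=2h\|\mathbf x^-\|_1-\tfrac h2\|\mathbf x\|_1\le\tfrac h4\big(\beta\|\mathcal A(\mathbf x)\|_F-\|\mathbf x\|_1\big).$$

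Hence $\|\mathbf x\|_1\le\beta\|\mathcal A(\mathbf x)\|_F\le h\beta^2/2$. By (4), $\|\mathbf x\|_\infty\le2hs\Lambda/(1-\delta)<p_{\min}/2$. ■

## VII. Conclusion

The quadratic gain from uncorrelated sources does not require a special measurement matrix. On most supports, RIP of order $s$ yields the sharp order $s^2\log N$, and stable recoverability alone yields order $s^2$. We have not optimized the constants, the exponent $1/12$, or the number of snapshots. Two questions remain open: whether (R−) alone gives the extra logarithm, and whether exact recovery by basis pursuit, with no stability assumption, forces a quadratic gain.

## Appendix

### A. Proof of Theorem 1

Put $\theta=c_0\epsilon^2(1-\delta)^2$ and $K=\theta s^2\Lambda$. Throughout, $s$ is large, and $o(1)$ tends to zero as $s\to\infty$ at a rate depending only on $\delta$ and $\epsilon$. In particular, $s^2\le K\le s^2\Lambda$ and $\Lambda\le s^{1/12}$.

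If $n<s^2$, append orthonormal columns in new coordinates and add them to $U$ until $n=s^2$. This preserves (R+) and $\rho n\le K$, and (5) for the larger matrix implies (5) for the original one. We may thus assume that $n\ge s^2$ and $\Lambda=\log n$.

Let $\mathcal X=\{\mathbf x\in\mathbb R^N:\|\mathbf x\|_1+s\sqrt\Lambda\|\mathcal A(\mathbf x)\|_F\le1\}$. By (4), its elements satisfy

$$\|\mathbf x\|_2^2\le\|\mathbf x\|_\infty\le r^2:=\frac2{(1-\delta)s}.$$

Let $W^*$ be the maximum of $\mathrm E\,w(\mathcal X_S)$ over all pools of size $n$. By Lemma 1, it suffices to prove that $W^*\le\epsilon/50$. From now on, $U$ is a maximizing pool.

*Step 1: Quadratic forms.* For $I\subset U$, let $\mathcal Q_I=\{(|\mathbf a_i^H\mathbf v|^2)_{i\in I}:\|\mathbf v\|_2\le1\}$. Condition (R+) gives $\|\mathbf A_I\|^2\le2(|I|/s+1)$. Applying (F5) in the span of these columns,

$$w(\mathcal Q_I)\le\mathrm E\Big\|\sum_{i\in I}g_i\mathbf a_i\mathbf a_i^H\Big\|\le\sqrt{8\Lambda(|I|/s+1)}.\tag{7}$$

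This is at most $5\Lambda\sqrt s$ when $|I|\le2K$. By Jensen's inequality, $\mathrm E\,w(\mathcal Q_S)\le5\Lambda\sqrt s$ as well.

*Step 2: Exceptional columns and a good event.* Let $m_0=\Lambda/(10C_1)$ and $J_0=J(U,n,m_0)$. Since $2m_0^2se^{2C_1m_0}\le2\Lambda^2n^{0.7}<n$, Lemma 2(b) gives $|J_0|\le C\Lambda^{2.1}$. Define

$$Y=\sup_{\|\mathbf v\|_2\le1}\sum_{i\in U}(1_S(i)-\rho)\min(1,s|\mathbf a_i^H\mathbf v|^2)^2\ \ge0.$$

The function $t\mapsto\min(1,st)^2$ is $2s$-Lipschitz on $[0,\infty)$. Hence $\mathrm EY\le C\Lambda s^{3/2}$ by (F2), (F1) and Step 1. Let $\mathcal G$ be the event that $|S|\le2K$ and $Y\le K/m_0^2$. The inequalities of Chebyshev and Markov give $\mathcal P(\mathcal G^c)\le C\Lambda^3/\sqrt s$. For every $S$ we have $w(\mathcal X_S)\le\mathrm E\|\mathbf g_U\|_\infty\le C\sqrt\Lambda$. Thus $\mathcal G^c$ contributes $o(1)$ to $W^*$.

*Step 3: The other columns.* Fix $S$ in $\mathcal G$ and put $\mathbf f_j=(\xi_{ij}/s)_{i\in S}$. We claim that

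$$\mathrm E\max_{j\notin J_0}|\langle\mathbf g,\mathbf f_j\rangle|\le C\sqrt\theta+o(1).\tag{8}$$

For $j\notin J_0$, we have $\sum_{i\in S}\xi_{ij}^2\le\rho n/m_0^2+Y\le2K/m_0^2$. Write this sum as $2K/m_j^2$, with $m_0\le m_j\le\infty$. Then $\|\mathbf f_j\|_2^2=2\theta\Lambda/m_j^2$. Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf A_S$, whose dimension $d$ is at most $2K$. The following three classes cover all $j\notin J_0$.

(i) *$m_j\le s^{0.9}$.* List these indices by increasing $m_j$. If $j$ is in position $k$, Lemma 2(a) with $I=S$ and $T=2K$ gives $k\le se^{C_1m_j}$. Since $\log(2s)\le\Lambda=10C_1m_0$, it follows that $\log(k+1)\le11C_1m_j$. Hence $\|\mathbf f_j\|_2^2\log(k+1)\le220C_1^2\theta$. By (F4), this class contributes at most $C\sqrt\theta$.

(ii) *$m_j>s^{0.9}$ and $\|\mathbf P\mathbf a_j\|_2^2\ge s^{-0.6}$.* Let $\mathbf v$ be uniform on the complex unit sphere in the range of $\mathbf P$. For each such $j$,

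$$\mathcal P(|\mathbf a_j^H\mathbf v|^2>2/s)\ge(1-2s^{-0.4})^{d-1}\ge\exp(-8\Lambda s^{1.6}).$$

By (R+), fewer than $s$ of these events can occur together. The class therefore has at most $s\exp(8\Lambda s^{1.6})$ members. Each has $\|\mathbf f_j\|_2\le\sqrt{2\Lambda}\,s^{-0.9}$, so by (F4) the contribution is at most $C\Lambda s^{-0.1}=o(1)$.

(iii) *$\|\mathbf P\mathbf a_j\|_2^2<s^{-0.6}$.* These $\mathbf f_j$ lie in the image of $s^{-0.6}\mathcal Q_S$ under the entrywise map $t\mapsto\min(t,1/s)$. The image contains $\mathbf 0$, so the contribution is at most twice its width. By (F1) and (7), this is at most $10\Lambda s^{-0.1}=o(1)$.

This proves (8).

*Step 4: The large Gram entries.* By Lemma 3, $\mathbf D/\delta$ is doubly substochastic. It is therefore a convex combination of permutation matrices with some rows set to zero [23, Sec. 3.2]. For a permutation $\pi$, the set $\pi(S)$ is a $\rho$-random subset of the pool $\pi(U)$. Hence (F1) gives

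$$\mathrm E\,w((\mathbf D\mathcal X)_S)\le\delta W^*.\tag{9}$$

*Step 5: Combining the estimates.* Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathrm{span}\{\mathbf f_j:j\in J_0\}$, and let $\mathbf z(\mathbf x)=(\mathbf a_i^H\mathcal A(\mathbf x)\mathbf a_i)_{i\in S}$. By (3),

$$\Big(1-\frac1s\Big)\mathbf x_S=\Big(1-\frac1s\Big)\boldsymbol\Pi\mathbf x_S+(\mathbf I-\boldsymbol\Pi)\Big(\mathbf z(\mathbf x)-(\mathbf D\mathbf x)_S-\sum_{j\notin J_0}x_j\mathbf f_j\Big).$$

Here $w(\boldsymbol\Pi\mathcal X_S)\le r\sqrt{|J_0|}=o(1)$. Also,

$$w(\mathbf z(\mathcal X))\le\frac{\mathrm E\|\sum_{i\in S}g_i\mathbf a_i\mathbf a_i^H\|_F}{s\sqrt\Lambda}\le\frac{\sqrt{|S|}}{s\sqrt\Lambda},$$

which has mean at most $\sqrt\theta$. Using (F1), Step 2, (8) and (9), we obtain

$$(1-1/s)W^*\le\delta W^*+C\sqrt\theta+o(1).$$

Thus $W^*\le2C\sqrt{c_0}\,\epsilon+o(1)$. This is at most $\epsilon/50$ when $c_0$ is small and $s$ is large. ■

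### B. Proof of Theorem 2

Let $\mathbf g_1,\dots,\mathbf g_N$ be independent standard Gaussian vectors in $\mathbb R^M$, where $M=\lceil C'_\delta s\log N\rceil$. For $C'_\delta$ large, the columns $\mathbf g_j/\sqrt M$ have RIP with constant $\delta/3$ with probability $1-o(1)$ [21, Ch. 9]. The columns $\mathbf a_j=\mathbf g_j/\|\mathbf g_j\|_2$ then have RIP with constant $\delta$.

Fix $S$ of size $K=\lceil250M^2/\log N\rceil$. Note that $K=O(s^2\log N)=o(N)$. Write

$$\boldsymbol\Gamma=\frac1K\sum_{i\in S}\mathbf g_i\mathbf g_i^T=\mathbf I+\boldsymbol\Delta.$$

With probability at least $1-2e^{-M/2}$, the singular values of $[\mathbf g_i]_{i\in S}$ lie within $2\sqrt M$ of $\sqrt K$ [21, Ch. 9]. On this event, $\|\boldsymbol\Delta\|\le5\sqrt{M/K}\le1/2$ and $\|\boldsymbol\Delta\|_F^2\le0.1\log N$.

Suppose that $\boldsymbol\Gamma$ is not a nonnegative combination of the matrices $\mathbf g_j\mathbf g_j^T$ with $j\notin S$. By Farkas' lemma, there is a symmetric $\mathbf Q$ with $\mathrm{tr}(\mathbf Q\boldsymbol\Gamma)<0$ such that $\Omega_{\mathbf Q}=\{\mathbf v:\mathbf v^T\mathbf Q\mathbf v<0\}$ contains none of these $\mathbf g_j$.

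Let $\mu_0$ and $\mu_1$ be the centered Gaussian measures with covariances $\mathbf I$ and $\boldsymbol\Gamma$. Under $\mu_1$, the variable $X=\mathbf v^T\mathbf Q\mathbf v-\mathrm{tr}(\mathbf Q\boldsymbol\Gamma)$ is a linear combination of independent centered $\chi_1^2$ variables. Hence $\mathrm EX^4\le15\sigma^4$, where $\sigma^2=\mathrm EX^2$. Hölder's inequality gives $\mathrm EX^-=\mathrm E|X|/2\ge\sigma/\sqrt{60}$, and therefore $\mu_1(\Omega_{\mathbf Q})\ge\mu_1(X<0)\ge1/60$. By Cauchy-Schwarz,

$$\frac1{3600}\le\mu_0(\Omega_{\mathbf Q})\int\Big(\frac{d\mu_1}{d\mu_0}\Big)^2d\mu_0=\frac{\mu_0(\Omega_{\mathbf Q})}{\sqrt{\det(\mathbf I-\boldsymbol\Delta^2)}}\le\mu_0(\Omega_{\mathbf Q})\,N^{0.1}.$$

The sets $\Omega_{\mathbf Q}$ form a class of VC dimension at most $M^2$. For the $N-K$ samples outside $S$, the expected largest difference between empirical and true measure over this class is thus at most $CM/\sqrt{N-K}$ [18, Thm. 8.3.23]. Since $s\le N^{1/3}$, this is $O(N^{-1/6}\log N)=o(N^{-0.1})$. By Markov's inequality, such a $\mathbf Q$ exists with probability $o(1)$.

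With probability $1-o(1)$, the covariance $\boldsymbol\Gamma$ is therefore also produced by a support disjoint from $S$. Averaging over $S$ gives an RIP matrix for which only a fraction $o(1)$ of the $K$-subsets are recoverable. This fraction cannot increase with $K$. ■

### C. Proof of Theorem 3

Put $\kappa=\tau^2s$. For $c$ small, the hypothesis on $K$ forces $\kappa\ge4$. By averaging over subpools, we may assume that $|U|=n=2K$. As in Corollary 1, it suffices to treat a $\frac12$-random subset $S$ of $U$.

If $\mathbf x$ satisfies (2) and $\mathbf v$ is orthogonal to the range of $\mathbf A_U$, then $\sum_{j\notin U}x_j|\mathbf a_j^H\mathbf v|^2=0$, and every term is nonnegative. Thus $\mathbf x$ vanishes on the columns outside that range. We discard those columns and work in the range, where $\boldsymbol\Sigma=\mathbf A_U\mathbf A_U^H$ is invertible.

*Step 1: Approximate dual vectors.* Let $\mathbf A\mathbf u=\mathbf 0$ and $\|\mathbf u\|_1=1$. Let $\mathbf v$ be the average of $s$ independent vectors, each equal to $\mathrm{sgn}(u_j)\mathbf e_j$ with probability $|u_j|$. Then

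$$\tau^2\|\mathbf u\|_2^2\le\tau^2\,\mathrm E\|\mathbf v\|_2^2\le\mathrm E\|\mathbf A\mathbf v\|_2^2=1/s.$$

Hence $|u_i|\le\kappa^{-1/2}\|\mathbf u\|_1$ on $\ker\mathbf A$. By the Hahn-Banach theorem, there are numbers $|\gamma_{ij}|\le\kappa^{-1/2}$ such that $u_i-\sum_j\gamma_{ij}u_j$ vanishes on $\ker\mathbf A$. Equivalently, there are vectors $\mathbf b_i$ with

$$\mathbf b_i^H\mathbf a_j=1_{i=j}-\gamma_{ij}.\tag{10}$$

*Step 2: Weights.* Put $\mathbf c_j=\mathbf A_U^H\boldsymbol\Sigma^{-1}\mathbf a_j$, so that $\mathbf a_j=\mathbf A_U\mathbf c_j$. Define

$$\ell_j=\|\mathbf c_j\|_2^2=\mathbf a_j^H\boldsymbol\Sigma^{-1}\mathbf a_j,\qquad m_j=n\ell_j/\kappa.$$

By (10) and $n\ge\kappa$,

$$\tfrac12\le|\mathbf b_j^H\mathbf A_U\mathbf c_j|\le(1+\sqrt{n/\kappa})\sqrt{\ell_j}\le2\sqrt{m_j}.$$

Thus $m_j\ge1/16$ for every $j$.

*Step 3: Counting columns of small weight.* We claim that, for an absolute constant $C_2\ge1$,

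$$\nu(m):=|\{j:m_j\le m\}|\le C_2se^{C_2m}.\tag{11}$$

Let $k=\lfloor s/2\rfloor$ and $q=\lfloor\nu(m)/k\rfloor$. We may assume that $q\ge2$. Form $k$ disjoint groups of $q$ of these indices. Consider the $(2q)^k$ vectors $\mathbf u$ that have one entry $\pm1$ in each group and are zero elsewhere. By Markov's inequality, at least half of them satisfy $\|\sum_ju_j\mathbf c_j\|_2^2\le2km\kappa/n$.

At most $2^k(2q)^{k/2}$ vectors differ from a given one in fewer than $k/2$ groups. From the half just described, we can therefore greedily select at least $\frac12(q/2)^{k/2}$ vectors at mutual distance at least $\sqrt k$. By (R−), their images under $\mathbf A$ are $\tau\sqrt k$-separated.

These images lie in the ellipsoid $\{\mathbf A_U\mathbf c:\|\mathbf c\|_2^2\le2km\kappa/n\}$. Since $\|\mathbf A_U\|_F^2=n$, its width as a real set is at most $2\sqrt{km\kappa}$. By (F6), $\log(\frac12(q/2)^{k/2})\le Cms$, which proves (11).

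*Step 4: The weighted null space.* Let $\mathcal Y$ consist of the vectors $\mathbf y=(m_jx_j)_j$ with $\mathbf x$ real, $\mathcal A(\mathbf x)=\mathbf 0$ and $\|\mathbf y\|_1\le1$. For these vectors, $\|\mathbf x\|_1\le16$. The identity $\mathbf b_j^H\mathcal A(\mathbf x)\mathbf b_j=0$ and (10) give $|x_j|\le4\|\mathbf x\|_1/\kappa$, so

$$|y_j|\le64m_j/\kappa.\tag{12}$$

For $i\in U$, the identity $\mathbf b_i^H\mathcal A(\mathbf x)\boldsymbol\Sigma^{-1}\mathbf a_i=0$ reads $\ell_ix_i=\sum_j\gamma_{ij}[\mathbf c_j]_i^*x_j$. Setting $\theta=\sqrt n/\kappa$, we obtain

$$\mathbf y_U=\sum_jy_j\mathbf f_j,\qquad[\mathbf f_j]_i=\frac{\mathrm{Re}(\gamma_{ij}[\mathbf c_j]_i^*)}{\ell_j},\qquad\|\mathbf f_j\|_2^2\le\frac{\theta^2}{m_j}.$$

In particular, $\|\mathbf y_U\|_2\le4\theta$.

Let $W_j=\langle\mathbf g,\mathbf f_j\rangle$, $b=2C_2+32\log(1/\tau)$ and $t=\theta\sqrt{2b}$. Integrating the Gaussian tail gives $m_j\mathrm E(|W_j|-t)_+\le2\theta e^{-bm_j}$. By (11),

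$$\sum_je^{-bm_j}=\int_{1/16}^\infty be^{-bm}\nu(m)\,dm\le2C_2se^{-(b-C_2)/16}\le2C_2\kappa.$$

Together with (12), this yields

$$w(\mathcal Y_U)\le t+\frac{64}\kappa\sum_jm_j\,\mathrm E(|W_j|-t)_+\le C\theta\sqrt{\log(e/\tau)}.$$

*Step 5: Conclusion.* For $c$ small, $w(\mathcal Y_S)\le w(\mathcal Y_U)\le1/100$. Apply Lemma 1 with $\rho=1/2$ and $r=4\theta$. With probability at least $1-\exp(-c\kappa^2/K)$, every $\mathbf y\in\mathcal Y$ with $\mathbf y_{S^c}\succeq\mathbf 0$ has $\|\mathbf y^-\|_1\le1/8$.

On the other hand, a solution of (2), scaled so that $\|\mathbf y\|_1=1$, has

$$\sum_jy_j=\frac n\kappa\,\mathrm{tr}(\boldsymbol\Sigma^{-1}\mathcal A(\mathbf x))=0,$$

and hence $\|\mathbf y^-\|_1=1/2$. No such solution exists on the event above. ■
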